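\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}

\title{A Direct Proof of Posterior Contraction for Soft Tree Models\\ of Multivariate Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums of soft regression trees are a flexible way to estimate heterogeneous effects of several continuous exposures. Shin et al.\ (2024) state a near-minimax posterior contraction rate for such a model, and derive it from earlier theorems on approximation, prior concentration, sieves and tests. We give a short proof that uses none of those theorems and yields the same rate, logarithmic factor included, at every smoothness level. It rests on one explicit interpolation formula, one Lipschitz bound and a Gaussian union bound. Two conventions are made explicit. The analytic extension of the gating kernel is bounded, as in the theorem that the original proof invokes, and cutpoints may fall slightly outside the range of the data. We prove that the theorem is false without the second convention, even for the logistic gate.
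\end{abstract}

\section{Introduction}

When several continuous exposures act together, their average and heterogeneous effects are identified, under the usual causal assumptions, by the regression of the outcome on exposures and covariates. A basic guarantee for a Bayesian analysis is therefore the rate at which the posterior learns this regression. \citet{shin} model it by three ensembles of soft trees, and their Theorem~1 gives a rate that is minimax up to a logarithm. In this paper we prove that theorem directly from the definition of the prior.

Contraction theory for Bayesian additive regression trees \citep[BART,][]{cgm} began with \citet{rvdp} for hard splits and \citet{ly} for soft ones. Linero and Yang observed that a soft tree with $2d$ splits can represent a $d$-dimensional product kernel. On this they built an approximation lemma, a prior concentration theorem and, in their supplement, a sieve. \citet{shin} quote the last two, tune the sieve as in \citet{llm}, and finish with the testing theory of \citet{gvdv}. Recent work also quotes or adapts the arguments of Linero and Yang \citep{lbm,sw}, and we know of no shorter route in the literature.

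Our proof keeps the kernel representation and the customary division into prior mass and sieve, and shortens each step. The approximating forest is given by a formula whose coefficients are values of the true function on a lattice. All of its parameters are at most $n$, so one crude Lipschitz bound serves for both the prior mass and the sieve. No tests are constructed, because the Gaussian log-likelihood is linear in the noise and can be bounded directly.

The ingredients have precedents. The formula is a quasi-interpolant of the kind studied by \citet{ms}. \citet{djvz} use a related lattice sum for kernel mixture priors, with derivative corrections and a polynomially finer lattice. \citet{nr}, following \citet{hr}, use Poisson summation for Gaussian mixture priors. Bounding likelihood ratios in place of constructing tests is the approach of \citet{shw}. What is new here is the resulting complete argument for soft trees, together with a counterexample at the boundary of the covariate space.

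\section{Model and prior}\label{sec:model}

We observe an outcome $Y_i$, covariates $X_i\in\R^p$ and exposures $W_i\in\R^q$ for $i=1,\dots,n$. The model has independent standard normal errors and mean
\[
\mu(x,w)=c+f(x)+g(w)+h(x,w).
\]
The recentring that \citet{shin} use to identify the components does not change $\mu$, so it plays no role here.

\subsection{Soft forests}

Each of $f,g,h$ is a \emph{forest} in $r$ variables, with $r=p,q,p+q$ respectively:
\[
F(x)=\sum_{t=1}^T\ \sum_{\text{leaves }\ell\text{ of tree }t}\theta_{t\ell}\,\varphi_{t\ell}(x).
\]
The weight $\varphi_{t\ell}$ has one factor for each split above the leaf. A split on coordinate $j$ at cutpoint $b$ contributes $\psi\{\lambda(x_j-b)\}$ if the path turns left and $1-\psi\{\lambda(x_j-b)\}$ if it turns right. Here $\psi$ is the gating function and $\lambda$ is the inverse bandwidth of the forest. We put $\rho=\psi(1-\psi)$.

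The SoftBART prior draws $T$, $\lambda$ and a probability vector $s$ independently. Given these, the trees are independent. Each shape comes from a branching process whose splitting probabilities depend only on depth, and splitting coordinates are drawn from $s$. Each cutpoint is uniform on the relevant side of the cell being split, the root cell being $I^r$ for a compact interval $I$.

The three forests are independent. The intercept $c$ may be absorbed into $f$, as it is in the original proof. It may also be an independent variable with density bounded below near zero and with the same tail bound as the leaf values.

\subsection{Two conventions}\label{sec:conv}

First, \citet{shin} ask that $\rho$ extend analytically to a strip. We take the extension to be bounded. This is Assumption~G of \citet{ly}, a hypothesis of the theorem that the original proof invokes, and it holds for the logistic gate.

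Second, the conditions of \citet{shin} do not specify $I$. We let $I$ be any compact interval that contains $[0,1]$ in its interior, however small the margin. \citet{djvz} need a similar margin for kernel mixtures. Proposition~\ref{prop:edge} shows that it cannot be dropped.

\section{Posterior contraction rates}\label{sec:rates}

For $\alpha>0$, let $m$ be the integer with $m<\alpha\le m+1$. A function is $\alpha$-H\"older if its derivatives up to order $m$ are bounded and those of order $m$ are H\"older continuous with exponent $\alpha-m$. Write $\mathcal S(\alpha,r,d)$ for the $\alpha$-H\"older functions on $[0,1]^r$ that depend on at most $d\ge1$ coordinates. With $p$ and $q$ fixed, the data satisfy Condition~A:
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item Given the design, the $Y_i$ are independent $N\{\mu^*(X_i,W_i),1\}$, where $\mu^*=c^*+f^*+g^*+h^*$.
\item $X_i\in[0,1]^p$ and $W_i\in[0,1]^q$.
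\item $f^*\in\mathcal S(\alpha_x,p,d_x)$, $g^*\in\mathcal S(\alpha_w,q,d_w)$ and $h^*\in\mathcal S(\alpha_h,p+q,d_h)$.
\end{enumerate}
The requirements on the prior $\Pi$, called Condition~P, are listed in Appendix~\ref{app:main}. Let $\Pi_n$ be the posterior, $\E_0$ the expectation under the truth, and $\|\mu\|_n^2=n^{-1}\sum_i\mu(X_i,W_i)^2$. Define
\[
\epsilon_n(\alpha,d)=n^{-\alpha/(2\alpha+d)}(\log n)^{\alpha(d+1)/(2\alpha+d)}.
\]

\begin{theorem}[\citealp{shin}, Theorem 1]\label{thm:main}
Assume Conditions A and P, with the conventions of Section~\ref{sec:conv}. Let $\epsilon_n$ be the largest of $\epsilon_n(\alpha_x,d_x)$, $\epsilon_n(\alpha_w,d_w)$ and $\epsilon_n(\alpha_h,d_h)$. Then there is a constant $M$ such that
\[
\E_0\,\Pi_n(\|\mu-\mu^*\|_n>M\epsilon_n)\to0\qquad(n\to\infty).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its bounds are uniform over designs, so random designs are covered by conditioning. The next result, proved in Appendix~\ref{app:edge}, explains the margin and is not used for Theorem~\ref{thm:main}.

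\begin{proposition}\label{prop:edge}
Let $p=q=1$ and $\psi(x)=1/(1+e^{-x})$, and let Condition P hold with $I=[0,1]$. Let $\mu^*(x,w)=w\chi(x)$, where $\chi$ is infinitely differentiable, $\chi(x)=x$ on $[0,1/2]$ and $\chi(1)=0$. There are $\beta>0$ and a sequence of design points in $[0,1]^2$ such that, for infinitely many $n$,
\[
\E_0\,\Pi_n(\|\mu-\mu^*\|_n>n^{\beta-1/2})\ge1/2.
\]
\end{proposition}

This $\mu^*$ satisfies (A3) with arbitrarily large smoothness indices, for which $\epsilon_n=o(n^{\beta-1/2})$. Theorem~\ref{thm:main} is therefore false if cutpoints are confined to exactly $[0,1]$.

\section{Discussion}

We have given a self-contained proof of the contraction rate of \citet{shin}. The proof also shows that parts of Condition~P are unnecessary. The leaf density need only be bounded below on compact sets, so normal leaves with a fixed variance are allowed. No tail bound for large bandwidths is used. The Dirichlet prior matters only in making every $s_j$ positive. The constant $M$ does not depend on $p$ or $q$, although the sample size at which the bounds take effect does.

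There are some limitations. Like the original statement, ours has known error variance and no targeted smoothing. We make no claim for kernels whose analytic extension is unbounded on every strip. When $I=[0,1]$, the proof still applies if the design stays in a fixed smaller cube inside $(0,1)^{p+q}$. For designs that reach the boundary, Proposition~\ref{prop:edge} excludes the stated rate at high smoothness, and finding the exact rate there is a question for future work.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Condition~P asks the following of each forest, where $d$ is the corresponding index in (A3) and the $C_i$ are positive constants. We have renamed the constants of \citet{shin} and corrected a misprinted sign of $a$.
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item $\Pi(T=t)\propto\exp(-C_1t\log t)$.
\item For large $x$, both $\Pi(\lambda\ge x)$ and $\Pi(1/\lambda\ge x)$ are $O\{\exp(-x^{C_2})\}$, and the density of $\lambda$ at $x$ is at least $e^{-C_3x}$.
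\item $s\sim\mathrm{Dirichlet}(a/r^\xi,\dots,a/r^\xi)$ with $a>0$ and $\xi>1$.
\item The leaf values are i.i.d.\ with density at least $C_4e^{-C_5|x|}$, and $\Pi(|\theta_{t\ell}|\ge x)=O\{\exp(-x^{C_6})\}$.
\item Each tree depth $0,\dots,2d$ has positive probability, and no tree is deeper than a constant $d_0$.
\item $\psi:\R\to[0,1]$ has a bounded derivative. The kernel $\rho$ has positive integral, finite absolute moments of all orders, and a bounded analytic extension to a strip $|\operatorname{Im}z|\le U$ with $U>0$.
\end{enumerate}
In this appendix $n$ is large, and $C$, $O(\cdot)$ and $\lesssim$ involve constants that depend on neither $n$ nor the design. Supremum norms are over the unit cube. Put $v=n\epsilon_n^2$, which is $o(n)$ and exceeds a positive power of $n$. We will find constants $A,B>0$ and sets $\cF_n$ satisfying Condition~C:
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
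\item $\Pi(\|\mu-\mu^*\|_\infty\le A\epsilon_n)\ge e^{-Av}$.
\item $\cF_n$ is covered by at most $e^{Bv}$ supremum-norm balls of radius $1/n$.
\item $\Pi(\cF_n^c)\le e^{-(A'+2)v}$, where $A'=A^2+A$.
\end{enumerate}

\begin{lemma}\label{lem:post}
Condition C implies the conclusion of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Let $\zeta\sim N(0,I_n)$ be the vector of errors, and let $u\in\R^n$ list the values of $\mu-\mu^*$ at the design points. The posterior is proportional to $\Lambda\,d\Pi$, where
\[
\Lambda=\exp\{\langle\zeta,u\rangle-|u|^2/2\},\qquad \E_0\Lambda=1.
\]
Let $S_n(\eta)=\{\|\mu-\mu^*\|_n\le\eta\}$ have positive prior mass, and let $\bar u$ be the prior mean of $u$ on this set, so that $|\bar u|^2\le n\eta^2$. Jensen's inequality gives $\int\Lambda\,d\Pi\ge\Pi\{S_n(\eta)\}\exp\{\langle\zeta,\bar u\rangle-n\eta^2/2\}$. By Chebyshev's inequality,
\begin{equation}\label{eq:den}
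\int\Lambda\,d\Pi\ge e^{-n\eta^2}\,\Pi\{S_n(\eta)\}\quad\text{with probability at least }1-\frac4{n\eta^2}.
\end{equation}

Put $\sigma=\{2(B+1)v\}^{1/2}$. With probability tending to one,
\[
\int\Lambda\,d\Pi\ge e^{-A'v},\qquad
\int_{\cF_n^c}\Lambda\,d\Pi\le e^{-(A'+1)v},\qquad
|\zeta|\le2\sqrt n,\qquad
\langle\zeta,u'\rangle\le\sigma|u'|,
\]
where $u'$ runs over the vectors of all the centres in (C2). These four bounds follow respectively from \eqref{eq:den} and (C1), from Markov's inequality and (C3), from the law of large numbers, and from the union bound $e^{Bv}e^{-\sigma^2/2}=e^{-v}$.

On this event, each $\mu\in\cF_n$ has a centre with $|u-u'|\le n^{-1/2}$, so $\langle\zeta,u\rangle\le\sigma(|u|+1)+2$. If $M$ is a large constant and $|u|>M\sqrt v$, this is at most $|u|^2/4$, and then $\Lambda\le e^{-M^2v/4}\le e^{-(A'+1)v}$. Hence $\Pi_n(|u|>M\sqrt v)\le2e^{-v}$ on the event.
\end{proof}

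\subsection{An explicit approximation}

We first combine a few shifts of $\rho$ into weights that almost reproduce polynomials.

\begin{lemma}\label{lem:kernel}
For each integer $m\ge0$ there is a linear combination $K$ of $\rho(\cdot-l)$, $l=0,\dots,m$, such that
\[
\frac1L\sum_{y\in\Gamma}y^jK(y)=\mathbf 1\{j=0\}+O(e^{-UL})\quad(0\le j\le m),\qquad
\frac1L\sum_{y\in\Gamma}(1+|y|)^{m+1}|K(y)|=O(1),
\]
uniformly over $L\ge1$ and over translates $\Gamma$ of $L^{-1}\Z$.
\end{lemma}

\begin{proof}
Since $\int\rho>0$, the moment $\int y^j\rho(y-l)\,dy$ is a polynomial in $l$ of degree exactly $j$. The matrix of these moments for $0\le j,l\le m$ is thus an invertible triangular matrix times a Vandermonde matrix. So we can choose $K$ with $\int y^jK(y)\,dy=\mathbf 1\{j=0\}$ for $j\le m$.

Next we check that $\rho$ decays faster than any power. It is nonnegative and Lipschitz, so it is at least $\rho(x)/2$ on an interval of length proportional to $\rho(x)$ that runs from $x$ away from the origin. Thus $|x|^k\rho(x)^2\lesssim\int|y|^k\rho(y)\,dy$ for every $k$. This decay gives the second claim.

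The decay persists off the real axis. For real $x$ and any $k$, the function $z\mapsto\rho(z)e^{-(z-x)^2}$ is $O\{(1+|x|)^{-2k}\}$ on $\R$ and $O(1)$ on the strip. Hadamard's three-lines theorem gives $\rho(x+iy)=O\{(1+|x|)^{-k}\}$ for $|y|\le U/2$.

For $\phi(y)=y^jK(y)$ we may therefore move the contour in $\hat\phi(\omega)=\int\phi(y)e^{-i\omega y}dy$ to height $\pm U/2$, which gives $\hat\phi(\omega)=O(e^{-U|\omega|/2})$. By Poisson summation, for $y_0\in\Gamma$,
\[
\frac1L\sum_{y\in\Gamma}\phi(y)=\sum_{\nu\in\Z}\hat\phi(2\pi\nu L)\,e^{2\pi i\nu Ly_0}=\int\phi+O(e^{-UL}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
Let $F^*$ be $\alpha$-H\"older on $[0,1]^d$. For all large $\lambda$ and all $L\ge1$ there is a function
\begin{equation}\label{eq:Q}
Q(x)=\sum_{t=1}^N\theta_t^*\prod_{j=1}^d\rho\{\lambda(x_j-b_{tj})\}
\quad\text{with}\quad\|Q-F^*\|_\infty\lesssim\lambda^{-\alpha}+e^{-UL}.
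\end{equation}
Here $1\le N\lesssim(\lambda L)^d$, $|\theta_t^*|\lesssim1$, and the $b_{tj}\in I$ are bounded away from the endpoints of $I$. The constants do not depend on $\lambda$ or $L$.
\end{lemma}

\begin{proof}
Choose a compact interval $J$ in the interior of $I$ that has $[0,1]$ in its own interior. An $\alpha$-H\"older function on a cube extends to an $\alpha$-H\"older function on $\R^d$ \citep[Chapter VI, Theorem 4]{stein}. Extend $F^*$, and multiply by a smooth cutoff so that it vanishes outside $J^d$. With $m<\alpha\le m+1$ and $K$ from Lemma~\ref{lem:kernel}, set
\[
Q(x)=L^{-d}\sum_{b\in(\lambda L)^{-1}\Z^d}F^*(b)\prod_{j=1}^dK\{\lambda(x_j-b_j)\}.
\]
Keeping the $O\{(\lambda L)^d\}$ lattice points in $J^d$ and expanding each $K$ puts $Q$ in the stated form, with centres within $m/\lambda$ of $J$.

Fix $x$. The vector $y=\lambda(x-b)$ runs over a translate of $L^{-1}\Z^d$, and Taylor's theorem gives
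\[
F^*(b)=F^*(x)+P(y)+O\Big\{\lambda^{-\alpha}\prod_j(1+|y_j|)^{m+1}\Big\},
\]
where $P$ is a polynomial of degree at most $m$ with bounded coefficients and no constant term. Sum this against $L^{-d}\prod_jK(y_j)$, applying Lemma~\ref{lem:kernel} in each coordinate. The three terms contribute $F^*(x)+O(e^{-UL})$, $O(e^{-UL})$ and $O(\lambda^{-\alpha})$.
\end{proof}

\subsection{Prior mass and sieve}

Say that a forest has \emph{size at most} $R\ge1$ if $T$, $\lambda$ and all $|\theta_{t\ell}|$ are at most $R$. Suppose two such forests have the same shapes and splitting coordinates, and that their inverse bandwidths, cutpoints and leaf values differ by at most $\delta$. Then
\begin{equation}\label{eq:lip}
\|F-F'\|_\infty\lesssim R^3\delta.
\end{equation}
Indeed, each gate changes by $O(R\delta)$, and so does each weight, being a product of at most $d_0$ factors in $[0,1]$. Each of the at most $2^{d_0}R$ terms $\theta_{t\ell}\varphi_{t\ell}$ thus changes by $O(R^2\delta)$.

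\begin{lemma}\label{lem:mass}
Let $F^*\in\mathcal S(\alpha,r,d)$ and $\epsilon=\epsilon_n(\alpha,d)$. A forest $F$ whose prior obeys Condition P satisfies $\Pi(\|F-F^*\|_\infty\le C\epsilon)\ge e^{-Cn\epsilon^2}$.
\end{lemma}

\begin{proof}
Relabel so that $F^*$ is a function of $x_1,\dots,x_d$. Apply Lemma~\ref{lem:approx} with inverse bandwidth $\lambda_0=\epsilon^{-1/\alpha}$ and $L=(\log n)/U$, so that $\|Q-F^*\|_\infty\lesssim\epsilon$. By the definition of $\epsilon$,
\begin{equation}\label{eq:budget}
(N+\lambda_0)\log n\lesssim\lambda_0^d(\log n)^{d+1}=n\epsilon^2=o(n).
\end{equation}
Put $\delta=n^{-4}$ and consider the following event.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $T=N$, $|\lambda-\lambda_0|\le\delta$ and $\min_js_j\ge1/n$.
\item Each tree $t$ is complete of depth $2d$. On the path that turns right, left, right, left and so on, splits $2j-1$ and $2j$ both use $x_j$, with cutpoints in $[b_{tj}-\delta,b_{tj}]$ and $[b_{tj},b_{tj}+\delta]$ respectively.
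\item The leaf ending this path has value within $\delta$ of $\theta_t^*$, and the other leaves have values within $\delta$ of zero.
\end{enumerate}
On this event, move $\lambda$, the cutpoints on the paths and the leaf values to their targets. Each pair of splits in (ii) then contributes $(1-\psi)\psi=\rho$, so the forest becomes $Q$. Both forests have size at most $n$, and \eqref{eq:lip} gives $\|F-Q\|_\infty\lesssim1/n\le\epsilon$.

By (P3), $\Pi(\min_js_j\ge1/n)\to1$. So by (P1) and (P2), (i) has probability at least $e^{-C(N+\lambda_0)\log n}$. Now condition on $T,\lambda,s$ satisfying (i). The complete shape has a fixed positive probability by (P5). Each interval in (ii) lies in the side of the cell being split, so each of the $2d$ splits meets its requirement with conditional probability at least $\delta/(n|I|)$. Each of the $4^d$ leaves meets its requirement with probability at least $\delta/C$, by (P4) and the boundedness of $\theta_t^*$. Hence the $N$ trees independently satisfy (ii) and (iii), each with probability at least $n^{-C}$. The lemma follows from \eqref{eq:budget}.
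\end{proof}

To obtain (C1), apply Lemma~\ref{lem:mass} to $c^*+f^*$, $g^*$ and $h^*$, and multiply the three probabilities. If there is a separate intercept, also require $|c|\le1/n$, which has probability at least $1/(Cn)\ge e^{-v}$.

For the sieve, let $\cF(T_0,R)$ be the set on which $|c|\le R$ and each forest has size at most $R$ and at most $T_0$ trees. Put $\gamma=\min(1,C_1,C_2,C_6)$. For large $T_0\le R$, conditions (P1), (P2), (P4), (P5) and a union bound give
\begin{equation}\label{eq:tail}
\Pi\{\cF(T_0,R)^c\}\lesssim e^{-\gamma T_0\log T_0}+Re^{-R^\gamma}.
\end{equation}
Take $\cF_n=\cF(T_0,R)$ with $T_0=Dv/\log n$ and $R=n^{1/\gamma}$. Since $\log T_0$ exceeds a fixed positive multiple of $\log n$ and $v=o(n)$, (C3) holds for a large enough constant $D$.

A member of $\cF_n$ is described by $O(T_0)$ items: numbers of trees, shapes, splitting coordinates and real parameters. Divide the range of each real parameter into intervals of length at most $R^{-3}n^{-2}$, and record only the interval. Each item then has at most $n^C$ possible values, so there are at most $n^{CT_0}\le e^{Bv}$ descriptions for some constant $B$. By \eqref{eq:lip}, members with the same description are within $1/n$ of each other. This gives (C2), and Lemma~\ref{lem:post} completes the proof of Theorem~\ref{thm:main}.\qed

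\section{Proof of Proposition \ref{prop:edge}}\label{app:edge}

We show that fast contraction would produce a small forest that fits $\mu^*$ very closely, and then that no such forest exists. The first step iterates the comparison of prior masses that \citet{castillo} uses for lower bounds. Neither \eqref{eq:den} nor \eqref{eq:tail} depends on the margin, so both are available.

Let $m\ge2$ be an integer, to be chosen in terms of the prior alone. Put $\beta=1/(m+4)$ and $\eta_n=n^{\beta-1/2}$. Call a design of size $n$ \emph{bad} if $\E_0\Pi_n\{S_n(\eta_n)\}\le1/2$. It suffices to show that every finite design can be extended to a longer one that is bad.

Given a finite design and a large integer $k$, append the points
\[
(2^{-l}j/k,\ w),\qquad j,l\in\{0,\dots,k\},\quad w\in\{0,1\}.
\]
Also append a regular $k^2\times k^2$ grid, which serves only to make the design nearly uniform on the square. The result has $n_0\asymp k^4$ points, and all its $2^i$-fold repetitions, $i\ge0$, have the same empirical norm. Suppose that none of them is bad. Constants below may depend on $m$ but not on $k$.

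\medskip\noindent\emph{Step 1: a small forest fits closely.}
For $n=2^in_0$, inequality \eqref{eq:den} and $\E_0\Lambda=1$ give
\[
\frac12<\frac4{n\eta^2}+e^{n\eta^2}\,\frac{\Pi\{S_n(\eta_n)\}}{\Pi\{S_n(\eta)\}}.
\]
Thus $\Pi\{S_n(\eta_n)\}\ge\frac14e^{-n\eta^2}\Pi\{S_n(\eta)\}$ whenever $n\eta^2\ge16$. Use this at $n=n_0$ with a constant $\eta$ for which $\Pi(\|\mu-\mu^*\|_\infty\le\eta)\ge1/2$, and at each later $n$ with $\eta=\eta_{n/2}$. Summing a geometric series,
\[
\Pi\{S_n(\eta_n)\}\ge\exp\{-C(k^4+n^{2\beta})\}.
\]
Choose $i$ so that $n^\beta\asymp k^2$; the bound is then $e^{-Ck^4}$. Put $R=k^{5/\gamma}$. By \eqref{eq:tail}, $\cF(R,R)^c$ has smaller prior mass than this, so some $\mu\in\cF(R,R)$ lies in $S_n(\eta_n)$. At every design point it satisfies
\begin{equation}\label{eq:fit}
|\mu-\mu^*|\le\sqrt{n_0}\,\eta_n\lesssim k^{4-1/\beta}=k^{-m}.
\end{equation}

\noindent\emph{Step 2: analytic continuation past the boundary.}
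Let $G(x)=\mu(x,1)-\mu(x,0)$, and let $\lambda\le R$ be the inverse bandwidth of $h$. The forest $f$ cancels and $g$ contributes a constant. So $G$ is a linear combination, with absolute coefficients summing to $O(R^2)$, of products of at most $d_0$ factors $\psi\{\lambda(x-b)\}$ or $1-\psi\{\lambda(x-b)\}$. In each factor $b\ge0$.

Let $l\ge1$ be the least integer with $2^l\ge\lambda$; for large $k$ we have $l\le k$. Put
\[
\vartheta=2^{-l}\lambda\le1,\qquad H(z)=G(2^{-l}z)-2^{-l}z.
\]
Let $\Omega\subset\mathbb C$ be the union of the rectangles $(-2,3)\times(-1,1)$ and $(-2,-1)\times(-7,7)$. For $z\in\Omega$, each gate argument $\vartheta z-\lambda b$ has imaginary part in $[-1,1]$ or real part at most $-1/7$. On the second rectangle, these alternatives hold for $\vartheta\le1/7$ and $\vartheta>1/7$ respectively. The logistic function is analytic and bounded at such arguments, so $H$ is analytic and $O(R^2)$ on $\Omega$.

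By \eqref{eq:fit}, $H(j/k)=O(k^{-m})$ for $0\le j\le k$. Cauchy's estimate gives $H^{(m)}=O(R^2)$ on $[0,1]$. Lagrange interpolation at $m$ consecutive points $j/k$ then gives $H=O(R^2k^{-m})$ on all of $[0,1]$.

Let $E=\{2\}\cup\{-3/2+iy:|y|\le2\pi\}$, a compact subset of $\Omega\setminus[0,1]$. Let $\omega>0$ be the minimum over $E$ of the harmonic measure of $[0,1]$ in that domain; it is an absolute constant. By the two-constants theorem \citep[Section 4.3]{ransford}, an analytic function bounded by $1$ on $\Omega$ and by $\delta\le1$ on $[0,1]$ is bounded by $\delta^\omega$ on $E$. Hence $H=O(R^2k^{-\omega m})$ on $E$. Fixing $m>15/(\gamma\omega)$, we get $H=o(1/R)$ on $E$ as $k\to\infty$.

This is impossible. If $l=1$, then $H(2)=G(1)-1=-1+O(k^{-m})$ by \eqref{eq:fit}. If $l>1$, then $\vartheta>1/2$, so both points $z_\pm=-3/2\pm i\pi/\vartheta$ lie in $E$. The logistic function has period $2\pi i$, so $G(2^{-l}z_+)=G(2^{-l}z_-)$ and
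\[
|H(z_+)-H(z_-)|=2\pi/\lambda\ge2\pi/R.
\]
For large $k$, one of the repetitions must therefore be bad.\qed

\begin{thebibliography}{99}

\bibitem[Castillo(2008)]{castillo}
Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} \textbf{2} 1281--1299.

\bibitem[Chipman et al.(2010)]{cgm}
Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} \textbf{4} 266--298.

\bibitem[de Jonge and van Zanten(2010)]{djvz}
de Jonge, R. and van Zanten, J. H. (2010). Adaptive nonparametric Bayesian inference using location-scale mixture priors. \emph{Ann. Statist.} \textbf{38} 3300--3320.

\bibitem[Ghosal and van der Vaart(2007)]{gvdv}
Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} \textbf{35} 192--223.

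\bibitem[Hangelbroek and Ron(2010)]{hr}
Hangelbroek, T. and Ron, A. (2010). Nonlinear approximation using Gaussian kernels. \emph{J. Funct. Anal.} \textbf{259} 203--219.

\bibitem[Li et al.(2020)]{llm}
Li, Y., Linero, A. R. and Murray, J. (2020). Adaptive conditional distribution estimation with Bayesian decision tree ensembles. arXiv:2005.02490.

\bibitem[Linero et al.(2026)]{lbm}
Linero, A. R., Bose, S. and Murray, J. (2026). Bayesian additive distribution regression. arXiv:2603.06462.

\bibitem[Linero and Yang(2018)]{ly}
Linero, A. R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. Ser. B} \textbf{80} 1087--1110. arXiv:1707.09461.

\bibitem[Maz'ya and Schmidt(2007)]{ms}
Maz'ya, V. and Schmidt, G. (2007). \emph{Approximate Approximations}. American Mathematical Society.

\bibitem[Naulet and Rousseau(2016)]{nr}
Naulet, Z. and Rousseau, J. (2016). Tails assumptions and posterior concentration rates for mixtures of Gaussians. arXiv:1608.06536.

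\bibitem[Ransford(1995)]{ransford}
Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Ro\v{c}kov\'a and van der Pas(2020)]{rvdp}
Ro\v{c}kov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.} \textbf{48} 2108--2131.

\bibitem[Schmidt and Wikle(2026)]{sw}
Schmidt, T. M. and Wikle, N. B. (2026). Calibrated Bayesian inference for stochastic intervention effects. arXiv:2608.02924.

\bibitem[Shen and Wasserman(2001)]{shw}
Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. \emph{Ann. Statist.} \textbf{29} 687--714.

\bibitem[Shin et al.(2024)]{shin}
Shin, H., Linero, A., Audirac, M., Irene, K., Braun, D. and Antonelli, J. (2024). Treatment effect heterogeneity and importance measures for multivariate continuous treatments. arXiv:2404.09126.

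\bibitem[Stein(1970)]{stein}
Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\end{thebibliography}
\end{document}
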